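\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\haus}{haus}
\DeclareMathOperator{\St}{St}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}

\title{Right inverses of directionally metrically regular\\ multifunctions with convex fibers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Directional metric regularity controls the inverse of a multifunction from one side only, and it allows this inverse to be discontinuous on a dense set. We prove that it nevertheless yields a Lipschitz right inverse on a truncated cone around the direction, provided the fibers are, near the reference point, closed, convex and of dimension at most $n$. Both spaces may be arbitrary normed spaces. For a Hilbert domain the Lipschitz constant is $O(n^{3/2})$, and a factor of order $\sqrt n$ is unavoidable. The underlying result characterizes the preordered metric spaces on which one-sided Lipschitz multifunctions with compact convex values of bounded dimension have Lipschitz selections with a uniform bound. For closed convex fibers of any dimension, a Hilbert domain and a finite-dimensional image space, we obtain a right inverse with modulus of continuity $O(r\sqrt{\log(1/r)})$. No infinite-dimensional Banach domain admits a better general estimate.

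\medskip\noindent
\emph{MSC classification:} 49J53, 47J07, 54C65, 90C31.
\end{abstract}

\section{Introduction}

A large part of variational analysis deals with the inclusion $y\in F(x)$ and with the response of its solutions to changes in $y$. Classical analysis offers two levels of answer. The theorems of Lyusternik and Graves estimate the distance to the solution set, and they have grown into the theory of \emph{metric regularity}. The inverse function theorem and the theorem of Bartle and Graves \cite{BG} go further and produce a solution which is a continuous function of $y$. Both lines are presented in \cite{DR,IoffeBook}.

All linear spaces below are real. We write $B(x,r)$ and $\bar B(x,r)$ for open and closed balls, $B_X$ for the closed unit ball of a normed space $X$, and $\haus$ for the Hausdorff distance. For $n\ge1$, $\K_n(X)$ is the family of nonempty compact convex subsets of $X$ of dimension at most $n$. The sets $F^{-1}(y)$ are the \emph{fibers} of a multifunction $F:X\rightrightarrows Y$. A \emph{right inverse} of $F$ on $\Omega\subseteq Y$ is a mapping $s:\Omega\to X$ with $y\in F(s(y))$ for all $y\in\Omega$. It \emph{passes through} $(x_1,y_1)$ if $s(y_1)=x_1$. Metric regularity at $(x_0,y_0)\in\gph F$ is the validity of
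\begin{equation}\label{MR}
d(x,F^{-1}(y))\le\tau\, d(y,F(x))
\end{equation}
for all $(x,y)$ near $(x_0,y_0)$.

In sensitivity analysis (\ref{MR}) often fails, although the system behaves well under perturbations close to one direction $\bar y$ \cite{BS}. This led Arutyunov, Avakov and Izmailov \cite{AAI} to \emph{directional metric regularity}, where (\ref{MR}) is required only if $y\in F(x)+\cone B(\bar y,\delta)$. Ioffe \cite{Ioffe10} placed the notion within regularity relative to a set. Huynh and Th\'era \cite{HT}, whose paper is our starting point, characterized it by slopes of an envelope of the distance function and, for convex-valued pseudo-Lipschitz multifunctions between Asplund spaces, by coderivatives. They also proved its stability under Lipschitz perturbations without completeness of $Y$. Related notions are studied in \cite{DNT,Gfrerer,HNT}. These results belong to the first of the two levels. We ask for the second: does one regular direction produce an inverse function?

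For ordinary metric regularity and convex fibers, much is known. Dontchev \cite{Dontchev} obtained continuous calm right inverses in Banach spaces. If the fibers have bounded finite dimension, a Lipschitz right inverse results from applying to suitably truncated fibers the Steiner point, or its substitute in Banach spaces due to Shvartsman \cite{Sh04}. These arguments use the continuity of $F^{-1}$, which is lost in the directional case. For example, let $F^{-1}(y)=[0,\phi(y)]$, where $\phi:\R\to(0,\infty)$ is increasing with a dense set of jumps. Then $F$ is regular in the direction $1$, and the Steiner point $\phi/2$ is discontinuous on a dense set.

One-sided conditions have been used in selection theory in two ways. When the parameter is a single real variable, one can follow its order step by step, as in Moreau's sweeping process \cite{Moreau} and in the work of Chistyakov \cite{Chistyakov}. For general parameters, the weak lower semicontinuity conditions of De Blasi and Myjak \cite{DM} and of Przes\l awski and Rybi\'nski \cite{PR} give continuous selections. The difficulty in obtaining Lipschitz selections when $\dim Y\ge2$ is that the hypothesis compares only points whose difference lies in a narrow cone, whereas the conclusion must compare all pairs of points.

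Our main result, Theorem \ref{main}, states that a directionally metrically regular multifunction between normed spaces, whose fibers near the reference point are closed, convex and of dimension at most $n$, has a Lipschitz right inverse on a truncated cone through every nearby point of its graph. If $X$ is a Hilbert space, the constant is $O(n^{3/2}\tau/\delta)$, whatever $Y$ is. The bound on the dimension cannot be removed. For closed convex fibers of any dimension in a Hilbert space and $\dim Y<\infty$, we construct right inverses with modulus of continuity $O(r\sqrt{\log(1/r)})$, and in every infinite-dimensional Banach space we give an example with $Y=\R^2$ where nothing better exists. The same construction shows that the Lipschitz constant must grow at least like $\sqrt n$. We do not determine its exact order.

As in \cite{HT}, the method is an error bound for an envelope of a distance function. Our envelope is the least Lipschitz majorant of $y\mapsto d(x,F^{-1}(y))$. Its zero set is what Shvartsman \cite{Sh21} calls a balanced refinement, and the point is that under one-sided regularity a single refinement is already Lipschitz. The closest general result is the finiteness principle of Fefferman and Shvartsman \cite{FS}. We do not use it, but it gives a second route to the qualitative existence of the Lipschitz selections; see Remark \ref{remFS}.

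Section 2 treats regularity relative to a preorder and determines the preorders for which a Lipschitz selection theorem holds. Section 3 contains the inverse function theorem and its consequences. Section 4 is devoted to fibers of arbitrary dimension and to the lower bounds, and Section 5 to perturbations.

\section{Lipschitz selections under relative metric regularity}

Let $(D,d)$ be a metric space with a preorder $\preceq$, that is, a reflexive and transitive relation. Let $X$ be a normed space.

\begin{definition}
A multifunction $G:D\rightrightarrows X$ is \emph{forward Lipschitz} with constant $L>0$ if
\begin{equation}\label{forward}
G(a)\subseteq G(b)+L\,d(a,b)B_X\quad\text{whenever } a\preceq b.
\end{equation}
The space $D$ is \emph{$\kappa$-directed}, where $\kappa\ge1$, if for all $a,b\in D$ there is $c\in D$ with
\[
c\preceq a,\qquad c\preceq b,\qquad d(c,a)+d(c,b)\le\kappa\, d(a,b).
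\]
\end{definition}

Suppose that $F:X\rightrightarrows D$ has compact fibers and satisfies (\ref{MR}) on the set
\[
V=\{(x,y):\ z\preceq y\text{ for some }z\in F(x)\}.
\]
This is a global form of metric regularity relative to $V$, and it makes $F^{-1}$ forward Lipschitz with constant $\tau$.

We shall use the following theorem of Shvartsman (\cite{Sh04}; see also \cite[Theorem 5.11]{FS}). \emph{For every Banach space $X$ there is a mapping $\St:\K_n(X)\to X$ such that}
\begin{equation}\label{St}
\St(A)\in A,\qquad \|\St(A)-\St(A')\|\le\gamma_n\haus(A,A'),
\end{equation}
\emph{where $\gamma_n$ depends only on $n$.} Passing to the completion, we may use it in any normed space.

In a Hilbert space the classical Steiner point satisfies (\ref{St}) with $\gamma_n=\sqrt{2n+2}$. Indeed, let $\sigma_A$ be the support function of $A$, and let $g$ be a standard Gaussian vector in a finite-dimensional subspace containing $A$. The vector $\St(A)=\mathbb E[\sigma_A(g)g]=\mathbb E[\nabla\sigma_A(g)]$ lies in $A$ and does not depend on the subspace. Working in the span of $A\cup A'$, whose dimension is at most $2n+2$, we get for every unit vector $h$
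\[
|\langle \St(A)-\St(A'),h\rangle|\le\haus(A,A')\,\mathbb E\big[\|g\|\,|\langle g,h\rangle|\big]\le\sqrt{2n+2}\,\haus(A,A').
\]

\begin{theorem}\label{order}
For a preordered metric space $D$, the following statements are equivalent.
\begin{enumerate}
\item[(i)] $D$ is $\kappa$-directed for some $\kappa\ge1$.
\item[(ii)] For every $n$ there is $\Lambda>0$ such that, for every normed space $X$, every $G:D\to\K_n(X)$ which is forward Lipschitz with constant $L$ has a $\Lambda L$-Lipschitz selection.
\item[(iii)] Statement (ii) holds for $n=1$ and $X=\R$.
\end{enumerate}
Under (i), $\Lambda$ depends only on $n$ and $\kappa$. More precisely, for $G$ as in (ii) put $\Theta=(1+\kappa)^{n+1}$, $K=2\Theta L$ and
\begin{equation}\label{core}
H(y)=\bigcap_{a\in D}\big(G(a)+K\,d(a,y)B_X\big)\subseteq G(y).
\end{equation}
Then $H(y)\in\K_n(X)$ and $\haus(H(y),H(y'))\le3(5\Theta)^{n+1}K\,d(y,y')$ for all $y,y'\in D$.
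\end{theorem}

The proof uses a form of the slope criterion for error bounds (cf.\ \cite{AC,HT}), adapted to suprema of distance functions. Let $(Q_\iota)$ be a family of nonempty compact convex subsets of $X$, and let $c_\iota\ge0$. Assume that one index, written $0$, has $Q_0\in\K_n(X)$ and $c_0=0$, and that
\[
\psi(x)=\sup_\iota\,\{d(x,Q_\iota)-c_\iota\}
\]
is finite. Then $\psi$ is convex and $1$-Lipschitz, and $\psi\ge d(\cdot,Q_0)\ge0$. Let $A$ be the affine hull of $Q_0$ and $E=A-A$. We call a pair $(\iota,\xi)$ with $\xi\in B_{X^*}$ \emph{$\eta$-active at $x$} if
\begin{equation}\label{active}
\langle\xi,x-q\rangle\ge c_\iota+\psi(x)-\eta\quad\text{for all } q\in Q_\iota.
\end{equation}

\begin{lemma}\label{EB}
Let $\gamma\in(0,1]$. Suppose that for every $x\in A$ with $\psi(x)>0$ there is $\eta>0$ such that
\begin{equation}\label{comb}
\Big\|\sum_{i=1}^{n+1}\lambda_i\,\xi_i|_E\Big\|_{E^*}\ge\gamma
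\end{equation}
whenever the pairs $(\iota_i,\xi_i)$ are $\eta$-active at $x$, $\lambda_i\ge0$ and $\sum_i\lambda_i=1$. Then $Z=\{\psi=0\}$ belongs to $\K_n(X)$, and $d(x,Z)\le3\psi(x)/\gamma$ for all $x\in X$.
\end{lemma}

\begin{proof}
Fix $x'\in A$ and $\gamma'\in(0,\gamma)$. Let $x$ minimize the coercive function $\psi+\gamma'\|\cdot-x'\|$ on the finite-dimensional space $A$. Then
\begin{equation}\label{min}
\gamma'\|x-x'\|\le\psi(x'),\qquad \psi(x+h)\ge\psi(x)-\gamma'\|h\|\quad(h\in E).
\end{equation}
Suppose that $\psi(x)>0$, and take the corresponding $\eta$. By the Hahn--Banach theorem, $\psi$ is the supremum of the $1$-Lipschitz affine functions
\[
z\mapsto\min_{q\in Q_\iota}\langle\xi,z-q\rangle-c_\iota,\qquad \xi\in B_{X^*}.
\]
In particular, the set $\Xi$ of restrictions $\xi|_E$ coming from $\eta$-active pairs is nonempty. If $\|h\|<\eta/2$, the functions given by the other pairs are at most $\psi(x)-\eta+\|h\|<\psi(x+h)$ at $x+h$. Consequently,
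\[
\psi(x+h)\le\psi(x)+\sup_{\xi\in\Xi}\langle\xi,h\rangle\quad\text{for } h\in E,\ \|h\|<\eta/2.
\]
By (\ref{comb}) and Carath\'eodory's theorem, $\conv\Xi$ misses the open ball of radius $\gamma$ in $E^*$. Separation gives a unit vector $h\in E$ with $\sup_{\xi\in\Xi}\langle\xi,h\rangle\le-\gamma$, and a small positive multiple of $h$ contradicts (\ref{min}).

Thus $x\in Z$. Hence $Z$ is a nonempty closed convex subset of $Q_0$, and $d(x',Z)\le\psi(x')/\gamma$ for $x'\in A$. For an arbitrary $x\in X$, choose $x'\in Q_0$ with $\|x-x'\|\le\psi(x)$. Then $\psi(x')\le2\psi(x)$, so $d(x,Z)\le(1+2/\gamma)\psi(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{order}]
(i)$\Rightarrow$(ii). Define
\[
\psi(x,y)=\sup_{a\in D}\{d(x,G(a))-K\,d(a,y)\}.
\]
Applying (\ref{forward}) from a common predecessor of $a$ and $y$, we find points of $G(a)$ and $G(y)$ at distance at most $\kappa L\,d(a,y)$. As $K\ge\kappa L$, this gives $\psi(x,y)\le\max_{q\in G(y)}\|x-q\|<\infty$. The function $\psi(x,\cdot)$ is $K$-Lipschitz, and $H(y)$ is the zero set of $\psi(\cdot,y)$. We check the hypothesis of Lemma \ref{EB} for $\psi(\cdot,y)$, with $Q_0=G(y)$.

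Let $x$ lie in the affine hull of $G(y)$, and let $v=\psi(x,y)>0$. Put $\eta=v/2$ and $m=n+1$. Take $\eta$-active pairs $(a_i,\xi_i)$, $1\le i\le m$, numbered so that $r_i=d(a_i,y)$ is nondecreasing. Put $b_0=y$, and choose successively $b_i$ with $b_i\preceq b_{i-1}$, $b_i\preceq a_i$ and
\[
d(b_i,b_{i-1})+d(b_i,a_i)\le\kappa\,d(b_{i-1},a_i).
\]
Let $\Delta_i=\sum_{l=1}^i\big(d(b_l,b_{l-1})+d(b_l,a_l)\big)$, with $\Delta_0=0$. Since $d(b_{i-1},a_i)\le\Delta_{i-1}+r_i$, we have $\Delta_i\le(1+\kappa)\Delta_{i-1}+\kappa r_i$. By induction,
\begin{equation}\label{length}
d(b_i,y)\le\Delta_i\le\big((1+\kappa)^i-1\big)r_i\le\Theta r_i.
\end{equation}

Fix $j$. By the definition of $v$ there is $p_j\in G(b_j)$ with $\|x-p_j\|\le v+K\Theta r_j$. Moving along $b_j\preceq b_{j-1}\preceq\dots\preceq b_0$, choose $p_{i-1}\in G(b_{i-1})$ with $\|p_i-p_{i-1}\|\le L\,d(b_i,b_{i-1})$. Call the last point $z_j$, so that $z_j\in G(y)$. By (\ref{length}),
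\[
\|x-z_j\|\le2\Theta(v+Kr_j),\qquad d(z_j,G(a_i))\le\|z_j-p_i\|+L\,d(b_i,a_i)\le L\Delta_i\le\frac{Kr_i}2\quad(i\le j).
\]
Now (\ref{active}) gives $\langle\xi_i,x-z_j\rangle\ge(v+Kr_i)/2>0$ for $i\le j$. Hence the unit vector $u_j=(x-z_j)/\|x-z_j\|\in E$ satisfies
\[
\langle\xi_i,u_j\rangle\ge0\quad(i<j),\qquad \langle\xi_j,u_j\rangle\ge\frac1{4\Theta},\qquad \langle\xi_i,u_j\rangle\ge-1\quad(i>j).
\]
Let $\sigma$ be the norm in (\ref{comb}). Evaluation at $u_j$ yields $\lambda_j\le4\Theta(\sigma+\sum_{i>j}\lambda_i)$, whence
\[
\sigma+\sum_{i\ge j}\lambda_i\le5\Theta\Big(\sigma+\sum_{i>j}\lambda_i\Big),\qquad j=1,\dots,m.
\]
Chaining these inequalities, we get $1\le(5\Theta)^m\sigma$. So Lemma \ref{EB} applies with $\gamma=(5\Theta)^{-m}$. It shows that $H(y)\in\K_n(X)$ and that, for $x\in H(y')$,
\[
d(x,H(y))\le3(5\Theta)^m\psi(x,y)\le3(5\Theta)^mK\,d(y,y').
\]
This proves the assertion on $H$. By (\ref{St}), $\St\circ H$ is the required selection.

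The implication (ii)$\Rightarrow$(iii) is trivial.

(iii)$\Rightarrow$(i). Put $q(y,z)=d(y,z)$ if $y\preceq z$, and $q(y,z)=+\infty$ otherwise. Fix $a\ne b$ and a real number $\mu$ with $0<\mu\le\inf_{c\in D}\{q(c,a)+q(c,b)\}$. The intervals
\[
G(y)=\big[\max\{0,\mu-q(y,a)\},\ \min\{\mu,q(y,b)\}\big]
\]
are nonempty. If $y\preceq y'$, then $q(y,z)\le d(y,y')+q(y',z)$ for all $z$. Thus, from $y$ to $y'$, the left endpoint increases by at most $d(y,y')$ and the right endpoint decreases by at most $d(y,y')$. So $G$ is forward Lipschitz with constant $1$. Since $G(a)=\{\mu\}$ and $G(b)=\{0\}$, statement (iii) forces $\mu\le\Lambda\,d(a,b)$. The infimum above is therefore at most $\Lambda\,d(a,b)$, and $D$ is $(\Lambda+1)$-directed.
\end{proof}

The theorem covers cones with empty interior, such as the positive cone of $L^p[0,1]$, $1\le p<\infty$.

\begin{corollary}
Let $C$ be a closed convex cone in a Banach space $Y$, and write $a\preceq b$ if $b-a\in C$. Then statement (ii) of Theorem \ref{order} holds for $D=Y$ if and only if $C-C=Y$.
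\end{corollary}

\begin{proof}
The space is $\kappa$-directed exactly when every $y$ can be written as $c_1-c_2$ with $c_i\in C$ and $\|c_1\|+\|c_2\|\le\kappa\|y\|$. This implies $C-C=Y$. The converse is the Robinson--Ursescu theorem (see \cite{DR}) for the surjective closed convex process $(c_1,c_2)\mapsto c_1-c_2$ with domain $C\times C$.
\end{proof}

\begin{remark}\label{remFS}
Fefferman and Shvartsman \cite[Theorem 1.2]{FS} proved that a mapping into $\K_n(X)$ has a Lipschitz selection as soon as its restrictions to sets of at most $2^{n+1}$ points have selections with a common Lipschitz constant. Under (i), their hypothesis can be verified by induction on the number of points, replacing a closest pair by a common predecessor. This is another proof of (i)$\Rightarrow$(ii). It does not give the Lipschitz continuity of the explicit multifunction (\ref{core}), nor the explicit bound of the next section.
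\end{remark}

\section{Lipschitz inverses under directional metric regularity}

Let $X,Y$ be normed spaces and let $\bar y\in Y$. The direction $\bar y=0$ corresponds to ordinary metric regularity, so from now on we assume $\|\bar y\|=1$. We put
\[
\cone B(\bar y,\delta)=\bigcup_{\lambda\ge0}\lambda B(\bar y,\delta),\qquad \Sigma(\delta,T)=\cone B(\bar y,\delta)\cap\bar B(0,T).
\]

\begin{definition}[\cite{AAI,HT}]
A multifunction $F:X\rightrightarrows Y$ is \emph{metrically regular in the direction $\bar y$} at $(x_0,y_0)\in\gph F$, with constants $\tau,\delta,\varepsilon>0$, if (\ref{MR}) holds for all $(x,y)\in B(x_0,\varepsilon)\times B(y_0,\varepsilon)$ such that $d(y,F(x))<\varepsilon$ and $y\in F(x)+\cone B(\bar y,\delta)$.
\end{definition}

Since $\delta$ may be decreased, we always take $\delta\le1$. We consider two conditions on the fibers, both of which persist when $\varepsilon$ is decreased.
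\begin{enumerate}
\item[(C)] For every $y\in B(y_0,\varepsilon)$, the set $F^{-1}(y)\cap\bar B(x_0,\varepsilon)$ is closed and convex (possibly empty).
\item[(C$_n$)] Condition (C) holds, and these sets have dimension at most $n$.
\end{enumerate}
Our main result requires neither completeness of the spaces nor closedness of the graph.

\begin{theorem}\label{main}
Let $F:X\rightrightarrows Y$ be metrically regular in the direction $\bar y$ at $(x_0,y_0)$ with constants $\tau,\delta,\varepsilon$, and let (C$_n$) hold. Put $T=\varepsilon/(4+4\tau)$. Then through every point
\begin{equation}\label{base}
(x_1,y_1)\in\gph F\cap\big(B(x_0,\varepsilon/2)\times B(y_0,\varepsilon/2)\big)
\end{equation}
there passes a right inverse of $F$ on $y_1+\Sigma(\delta/9,T)$ which is Lipschitz with constant
\[
\Lambda=C_n\,\tau/\delta.
\]
Here $C_n$ depends only on $n$. If $X$ is a Hilbert space, one can take $C_n=3060\,(n+1)^{3/2}$.
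\end{theorem}

We reduce the theorem to a model in which the direction plays the role of time. Let $W$ be a metric space, and equip $D=(-\infty,T]\times W$ with the metric
\[
\rho\big((t,w),(t',w')\big)=|t-t'|+d(w,w').
\]
The model condition on $G:D\rightrightarrows X$, with $L>0$, is
\begin{equation}\label{model}
G(t,w)\subseteq G(t',w')+L(t'-t)B_X\quad\text{whenever } d(w,w')\le t'-t.
\end{equation}
To identify $Y$ with $\R\times W$, choose $y^*\in Y^*$ with $\|y^*\|=\langle y^*,\bar y\rangle=1$. Let $W=\ker y^*$, with the metric $d(w,w')=\|w-w'\|/\beta$, where $\beta=\delta/4$, and write $y=t\bar y+w$. Since $|t|\le\|y\|$ and $\|w\|\le2\|y\|$, we have
\begin{equation}\label{rho}
\rho(y,y')\le(9/\delta)\|y-y'\|.
\end{equation}

\begin{lemma}\label{normal}
Keep the assumptions of Theorem \ref{main}, with (C) in place of (C$_n$), and fix a point (\ref{base}). There is $G:D\rightrightarrows X$ with nonempty closed convex values contained in $2\tau TB_X$, which satisfies (\ref{model}) with $L=2\tau$ and for which
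\[
G(0)=\{0\},\qquad x_1+G(y)\subseteq F^{-1}(y_1+y)\quad\text{for } y\in\Sigma(\delta/9,T).
\]
Under (C$_n$), its values belong to $\K_n(X)$.
\end{lemma}

\begin{proof}
Let $R_r$ be the radial retraction of $W$ onto $\{\|w\|\le r\}$. With respect to the norm, $R_r(w)$ is $2$-Lipschitz in $w$ and $1$-Lipschitz in $r\ge0$. For $y=(t,w)\in D$ put $t_+=\max\{t,0\}$ and
\[
\Pi(y)=t_+\bar y+R_{\beta t_+}(w),\qquad G(y)=\big(F^{-1}(y_1+\Pi(y))-x_1\big)\cap\bar B(0,2\tau t_+).
\]
We have $\|\Pi(y)\|\le5T/4<\varepsilon/2$ and $2\tau T<\varepsilon/2$. So $G(y)$ is closed and convex, and under (C$_n$) it is compact of dimension at most $n$. For $t\le0$ we have $G(y)=\{0\}$.

Let $y=(t,w)$ and $y'=(t',w')$ in $D$ satisfy $\|w'-w\|\le\beta(t'-t)$, and put $\Delta=t'_+-t_+\le t'-t$. Then
\[
\Pi(y')-\Pi(y)=\Delta\bar y+u\quad\text{with }\|u\|\le3\beta\Delta.
\]
For $t\ge0$ this follows from the Lipschitz properties of $R$, and for $t<0$ from $\Pi(y)=0$. If $\Delta=0$, then $G(y)=G(y')$. If $\Delta>0$, the vector $\Pi(y')-\Pi(y)$ lies in $\cone B(\bar y,\delta)$ and has norm at most $7\Delta/4<\varepsilon$. Given $x\in G(y)$, directional regularity provides $x'$ with
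\[
x_1+x'\in F^{-1}(y_1+\Pi(y')),\qquad \|x'-x\|\le2\tau\Delta.
\]
Then $\|x'\|\le2\tau t'_+$, so $x'\in G(y')$. This proves (\ref{model}). Starting from $G(0,w)=\{0\}$, we see that all values are nonempty.

Finally, let $y=\lambda(\bar y+u)\in\Sigma(\delta/9,T)$, with $\lambda\ge0$ and $\|u\|<\delta/9$. Then $8\lambda/9\le t\le T$ and $\|w\|\le2\lambda\delta/9\le\beta t$. Hence $y\in D$ and $\Pi(y)=y$.
\end{proof}

\begin{theorem}\label{timelike}
Let $W$ be any metric space and $X$ a normed space. Every $G:D\to\K_n(X)$ satisfying (\ref{model}) has a selection which is $c_nL$-Lipschitz for $\rho$, where $c_n$ depends only on $n$. If $X$ is a Hilbert space, one can take $c_n=170\,(n+1)^{3/2}$.
\end{theorem}

\begin{proof}
Write $(t,w)\preceq(t',w')$ if $d(w,w')\le t'-t$. For any two points with $t\le t'$, the common predecessor $(t-d(w,w'),w)$ shows that $D$ is $3$-directed. So the first assertion follows from Theorem \ref{order}.

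Let $X$ be a Hilbert space, identified with its dual. We now take the envelope along the time axis only, which makes the active normals almost non-obtuse. Put $m=n+1$, $K=8L\sqrt m$ and, for $y=(t,w)$,
\[
\psi(x,y)=\sup_{r\ge0}\{d(x,G(t-r,w))-Kr\},\qquad H(y)=\{x:\ \psi(x,y)=0\}\subseteq G(y).
\]
The supremum is finite, because $G(t-r,w)\subseteq G(y)+LrB_X$. Let $y'=(t',w')$ and $h=\rho(y,y')$. Then $(t-r-h,w)\preceq(t'-r,w')$, and the two times differ by at most $2h$. Therefore
\[
d(x,G(t'-r,w'))\le d(x,G(t-r-h,w))+2Lh\le\psi(x,y)+K(r+h)+2Lh.
\]
By symmetry, it follows that
\begin{equation}\label{psiLip}
|\psi(x,y)-\psi(x,y')|\le(K+2L)\rho(y,y')\le10L\sqrt m\,\rho(y,y').
\end{equation}

Fix $y$. We apply Lemma \ref{EB} to the sets $Q_r=G(t-r,w)$ and the numbers $Kr$, $r\ge0$. Let $x$ lie in the affine hull of $Q_0$, with $v=\psi(x,y)>0$. Put
\[
\alpha=\frac{2L}K=\frac1{4\sqrt m},\qquad \eta=\frac{\alpha^2v}8.
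\]
Take $\eta$-active pairs $(r_i,\xi_i)$ with $r_1\le\dots\le r_m$.

Fix $j$ and put $R_j=v+Kr_j$. Choose $p_j\in Q_{r_j}$ with $\|x-p_j\|\le R_j$. The vectors $\xi_j$ and $(x-p_j)/R_j$ lie in $B_X$, and by (\ref{active}) their inner product is at least $1-\eta/v$. Hence
\[
\|\xi_j\|\ge1-\alpha,\qquad \|\xi_j-(x-p_j)/R_j\|\le\sqrt{2\eta/v}=\alpha/2.
\]
Using (\ref{model}), move $p_j$ successively into $Q_{r_{j-1}},\dots,Q_{r_1},Q_0$. We arrive at $z_j\in Q_0$ with
\[
\|z_j-p_j\|\le Lr_j\le\alpha R_j/2,\qquad d(z_j,Q_{r_i})\le Lr_i\quad(i\le j).
\]
The vector $u_j=(x-z_j)/R_j$ belongs to $E$ and satisfies $\|u_j-\xi_j\|\le\alpha$. Moreover, (\ref{active}) gives $\langle\xi_i,u_j\rangle\ge0$ for $i\le j$.

Let $\zeta_i$ be the orthogonal projection of $\xi_i$ onto $E$. Since $\|\xi_j-\zeta_j\|\le\|\xi_j-u_j\|$, we have
\[
\|\zeta_j\|\ge1-2\alpha\ge\tfrac12,\qquad \|\zeta_j-u_j\|\le\alpha,\qquad \langle\zeta_i,u_j\rangle\ge0\quad(i\le j).
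\]
For $\lambda_i\ge0$ with sum $1$, put $S_j=\sum_{i\le j}\lambda_i\zeta_i$ and $S_0=0$. Then $\langle S_{j-1},u_j\rangle\ge0$, so $\langle S_{j-1},\zeta_j\rangle\ge-\alpha\|S_{j-1}\|$. Thus
\[
\|S_j\|^2\ge\|S_{j-1}\|^2-2\alpha\lambda_j\|S_{j-1}\|+\frac{\lambda_j^2}4
\ge(1-8\alpha^2)\|S_{j-1}\|^2+\frac{\lambda_j^2}8.
\]
As $(1-8\alpha^2)^m=(1-\frac1{2m})^m\ge\frac12$, we obtain
\[
\|S_m\|^2\ge\frac1{16}\sum_{j=1}^m\lambda_j^2\ge\frac1{16m}.
\]
Lemma \ref{EB} now gives $H(y)\in\K_n(X)$ and $d(x,H(y))\le12\sqrt m\,\psi(x,y)$ for all $x\in X$. By (\ref{psiLip}), $H$ is $120mL$-Lipschitz for the Hausdorff distance. Its Steiner point is a selection of $G$ with constant at most $120\sqrt2\,m^{3/2}L\le170\,m^{3/2}L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $G$ from Lemma \ref{normal} and a selection $s_0$ of $G$ from Theorem \ref{timelike}. Then $s_0(0)=0$. The formula $s(y_1+y)=x_1+s_0(y)$ defines a right inverse on $y_1+\Sigma(\delta/9,T)$ through $(x_1,y_1)$. By (\ref{rho}), it is Lipschitz with constant $18c_n\tau/\delta$.
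\end{proof}

\begin{remark}
Convexity of the fibers cannot simply be omitted. The mapping $(z,t)\mapsto(z^2/|z|,t)$ of $\mathbb C\times\R$ into itself, with $(0,t)\mapsto(0,t)$, is metrically regular, and its fibers have at most two points. A continuous right inverse on a truncated cone around $(0,1)$ would give a continuous square root on a circle.
\end{remark}

If the values of $F$ are convex too, as in the coderivative criterion of \cite{HT}, then Lipschitz right inverses characterize directional regularity.

\begin{corollary}
Let $F:X\rightrightarrows Y$ satisfy (C$_n$) at $(x_0,y_0)\in\gph F$, and let $F(x)$ be convex for $x$ near $x_0$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] $F$ is metrically regular in the direction $\bar y$ at $(x_0,y_0)$.
\item[(ii)] There are $\Lambda,T>0$ and $\delta\in(0,1]$ such that through every $(x_1,y_1)\in\gph F$ near $(x_0,y_0)$ there passes a $\Lambda$-Lipschitz right inverse of $F$ on $y_1+\Sigma(\delta,T)$.
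\end{enumerate}
\end{corollary}

\begin{proof}
Theorem \ref{main} gives (i)$\Rightarrow$(ii). For the converse we use the convexity argument of \cite[Lemma 1]{HT}. Let $y=z+\lambda(\bar y+u)$ with $z\in F(x)$, $\lambda\ge0$ and $\|u\|<\delta/2$. Let $r>d(y,F(x))$, choose $v\in F(x)$ with $\|y-v\|<r$, and put $\mu=2r/\delta$. If $\lambda\le\mu$, set $z'=z$. Otherwise set $z'=v+(\mu/\lambda)(z-v)$, so that
\[
y-z'=\mu(\bar y+u)+(1-\mu/\lambda)(y-v)\in\mu B(\bar y,\delta).
\]
In both cases $y-z'\in\Sigma(\delta,2\mu)$. When $(x,y)$ is close to $(x_0,y_0)$ and $r$ is small, we have $z'\in F(x)$ and $2\mu\le T$, and (ii) applies at $(x,z')$. Hence $d(x,F^{-1}(y))\le4\Lambda r/\delta$. Letting $r\downarrow d(y,F(x))$ gives (i).
\end{proof}

Condition (\ref{model}) also arises when a point of bounded speed must stay in a convex set that depends on time and on a moving disturbance. The next corollary says that in $\R^n$ the memory of the past can then be dispensed with, at the price of a polynomial factor in the speed. No continuity of the constraint is assumed.

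\begin{corollary}
Let $W$ be a normed space, and let $Q:[0,T]\times W\rightrightarrows\R^n$ have closed convex values in the Euclidean space $\R^n$. Suppose that to every $1$-Lipschitz path $\omega:[0,T]\to W$ there corresponds an $L$-Lipschitz path $x_\omega:[0,T]\to\R^n$ such that $x_\omega(0)=0$ and, for all $t$, the point $x_\omega(t)$ belongs to $Q(t,\omega(t))$ and depends only on $\omega|_{[0,t]}$. Then $Q$ has a selection which is $170(n+1)^{3/2}L$-Lipschitz for $\rho$.
\end{corollary}

\begin{proof}
Put $G(t,w)=\cl\conv\{x_\omega(t):\ \omega(t)=w\}$ for $t\ge0$, and $G(t,w)=\{0\}$ for $t<0$. For $t\ge0$ this is a nonempty compact convex subset of $Q(t,w)\cap\bar B(0,Lt)$, which also gives (\ref{model}) when $t<0$. Let $t\ge0$ and $\|w'-w\|\le t'-t$. Any admissible path with $\omega(t)=w$ can be modified after time $t$ so as to reach $w'$ at time $t'$, and this does not change $x_\omega(t)$. Hence $x_\omega(t)\in G(t',w')+L(t'-t)B_{\R^n}$. Taking closed convex hulls gives (\ref{model}), and Theorem \ref{timelike} applies.
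\end{proof}

\section{Optimal moduli of continuity for fibers of arbitrary dimension}

We now drop the bound on the dimension of the fibers, and assume instead that the image space is finite-dimensional.

\begin{theorem}\label{upper}
Let $X$ be a Banach space and $\dim Y<\infty$. Let $F:X\rightrightarrows Y$ be metrically regular in the direction $\bar y$ at $(x_0,y_0)$ with constants $\tau,\delta,\varepsilon$, and let (C) hold. Put $T=\varepsilon/(4+4\tau)$. There is $c>0$ such that through every point (\ref{base}) there passes a right inverse $s$ of $F$ on $y_1+\Sigma(\delta/9,T)$ with
\[
\|s(y)-s(y')\|\le c\,\|y-y'\|\,\log^{\theta}\!\Big(2+\frac1{\|y-y'\|}\Big)\qquad(y\ne y').
\]
Here $\theta=1/2$ if $X$ is a Hilbert space, and $\theta=1$ in general.
\end{theorem}

The right inverse is built by successive corrections, one for each dyadic scale. In a Hilbert space the following lemma lets us choose each correction almost orthogonal to the derivative already constructed.

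\begin{lemma}\label{orth}
Let $Q$ be a closed convex subset of a Hilbert space $X$, let $A$ be a linear operator from a Euclidean space $(Y,|\cdot|)$ into $X$, and let $M\ge2$. Suppose that $d(0,Q)\le2$ and that $d(Ah,Q)\le M$ whenever $|h|\le1$. Then some $q\in Q$ satisfies $\|q\|\le8$ and $|A^*q|\le4M$.
\end{lemma}

\begin{proof}
The set $A^*(Q\cap8B_X)$ is nonempty, compact and convex. If the conclusion fails, there is a unit vector $h$ with $\langle q,Ah\rangle>4M$ for all $q\in Q\cap8B_X$. Choose $q_0,q_1\in Q$ with $\|q_0\|\le2$ and $\|q_1+Ah\|\le M$. Testing with $q_0$ gives $\sigma:=\|Ah\|>2M\ge4$. The point $q=(1-4/\sigma)q_0+(4/\sigma)q_1$ lies in $Q$ and satisfies
\[
\|q\|\le2+\frac4\sigma(\sigma+M)\le8,\qquad \langle q,Ah\rangle\le2\sigma+\frac4\sigma(M\sigma-\sigma^2)=4M-2\sigma<0.
\]
This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Take $G$ from Lemma \ref{normal}, and put $G(t,w)=X$ for $t>T$. Then (\ref{model}) holds on all of $Y$. Fix a Euclidean norm $|\cdot|$ on $Y$. The cone $\{\|w\|\le\beta t\}$ has $\bar y$ in its interior, so it contains the closed Euclidean ball of radius $3$ around some multiple $e$ of $\bar y$. After dividing $G$ by a constant independent of $(x_1,y_1)$, we may assume that
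\[
d(0,G(y))\le1,\qquad G(y)\subseteq G(y+re+h)+rB_X\quad(r>0,\ |h|\le3r).
\]
Put $r_k=2^{-k}$ and $G_k(y)=G(y-2r_ke)$. Then
\begin{equation}\label{Gk}
G_k(y)\subseteq G(y)+2r_kB_X,\qquad G_k(u)\subseteq G_{k+1}(y)+r_kB_X\quad\text{if }|u-y|\le3r_k.
\end{equation}
Let $\chi\ge0$ be smooth, supported in the Euclidean unit ball, with integral $1$. Put $\chi_k=r_k^{-\dim Y}\chi(\cdot/r_k)$. Choose $a\ge1$ which bounds $\int\|D\chi\|$ and $\int\|D^2\chi\|$, and set
\[
b=9a,\qquad M=2+b/2,\qquad b'=b^2+2a(18b+5M).
\]
Starting from $s_0=0$, we construct smooth mappings $s_k:Y\to X$ such that
\begin{enumerate}
\item[(a)] $d(s_k(y'),G_k(y))\le2r_k$ whenever $|y'-y|\le r_k$;
\item[(b)] $\|D^2s_k\|\le b/r_k$;
\item[(c)] $\|Ds_k\|\le bk$ and, in the Hilbert case, $\|Ds_k\|^2\le b'k$.
\end{enumerate}

Suppose that $s_k$ is given. For $u\in Y$ put $Q=(G_k(u)-s_k(u))/r_k$ and $A=Ds_k(u)$. By (a), (b) and Taylor's formula, $d(0,Q)\le2$ and $d(Ah,Q)\le M$ for $|h|\le1$. So there is $z_u\in G_k(u)$ with $\|z_u-s_k(u)\|\le8r_k$. In the Hilbert case, Lemma \ref{orth} allows us to require also $|A^*(z_u-s_k(u))|\le4Mr_k$.

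Partition $Y$ into congruent half-open cubes of diameter at most $r_k$. Let $z$ be the mapping equal to $z_u$ on the cube with center $u$, and put $q_k=z-s_k$. Since $Ds_k$ and $D^2s_k$ are bounded, we can take the cubes so small that, everywhere on $Y$,
\begin{equation}\label{qk}
\|q_k\|\le9r_k\qquad\text{and, in the Hilbert case,}\qquad |(Ds_k)^*q_k|\le5Mr_k.
\end{equation}
Define
\[
s_{k+1}=\chi_k*z=\chi_k*s_k+\chi_k*q_k.
\]
If $|y'-y|\le r_{k+1}$, then $s_{k+1}(y')$ is a convex combination of points $z_u$ with $|u-y|\le3r_k$. So (a) for $k+1$ follows from (\ref{Gk}) and the convexity of $G_{k+1}(y)$. Next, $\|D^2s_{k+1}\|\le b/r_k+9a/r_k=b/r_{k+1}$, which is (b).

For $y\in Y$ and a unit vector $h$, write $Ds_{k+1}(y)h=P+R$, where
\[
P=(\chi_k*\partial_hs_k)(y),\qquad R=(\partial_h\chi_k*q_k)(y).
\]
We have $\|P\|\le\sup\|Ds_k\|$ and $\|R\|\le b$, which gives the first part of (c). If $|u-y|\le r_k$, then (b) implies $\|P-\partial_hs_k(u)\|\le2b$. In the Hilbert case, (\ref{qk}) therefore gives $|\langle P,q_k(u)\rangle|\le(18b+5M)r_k$. Integrating against $\partial_h\chi_k(y-u)$, we get $|\langle P,R\rangle|\le a(18b+5M)$. Hence $\|P+R\|^2\le b'k+b'$, and the induction is complete.

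Below, $C$ denotes constants independent of $k$ and of $(x_1,y_1)$. By (c), $\|Ds_k\|\le Ck^\theta$, so $\|s_{k+1}-s_k\|\le(Ck^\theta+9)r_k$. Thus $s_k$ converges uniformly to a mapping $s_\infty$, and $\|s_\infty-s_k\|\le C(k+1)^\theta r_k$. By (a) and (\ref{Gk}), $s_\infty$ is a selection of $G$. If $r_{k+1}<|y-y'|\le r_k$, comparison with $s_k$ gives
\[
\|s_\infty(y)-s_\infty(y')\|\le C(k+1)^\theta r_k.
\]
This is the required modulus for $|y-y'|\le1$. Larger distances cause no difficulty, since $G$ is bounded on $\Sigma(\delta/9,T)$. It remains to undo the scaling and to translate by $(x_1,y_1)$.
\end{proof}

The next theorem shows that both exponents are optimal. For a mapping $s$, let $\omega_s(r)$ be the supremum of $\|s(y)-s(y')\|$ over the pairs in its domain with $\|y-y'\|\le r$.

\begin{theorem}\label{lower}
Let $Y$ be the Euclidean plane and $\bar y=(1,0)$. For each space $X$ below there is a closed multifunction $F:X\rightrightarrows Y$, with nonempty compact convex fibers, which is metrically regular in the direction $\bar y$ at $(0,0)$ with $\delta=1/2$. It is the restriction of a bounded linear operator to a closed set, and every right inverse $s$ of $F$ on any $\Sigma(\delta',T')$, $\delta',T'>0$, has the stated property.
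\begin{enumerate}
\item[(i)] If $X$ is the Euclidean space $\R^{n+2}$, then $\tau=3$, the fibers have dimension at most $n$, and $s$ is not Lipschitz with any constant smaller than $\sqrt n/\pi$.
\item[(ii)] If $X$ is any infinite-dimensional Banach space, then $\displaystyle\liminf_{r\downarrow0}\frac{\omega_s(r)}{r\sqrt{\log(1/r)}}>0$.
\item[(iii)] If $X=\ell_1$, then $\displaystyle\liminf_{r\downarrow0}\frac{\omega_s(r)}{r\log(1/r)}>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The idea is to create oscillations in $w$ in different coordinates during disjoint intervals of time. Only one coordinate has to move at a time, but afterwards all the oscillations are present together.

\emph{Step 1: the vectors.} For $p\ge1$ let $N_p=\min\{p,n\}$ in case (i), and $N_p=p$ otherwise. Choose bounded linear operators $P:X\to\R^2$ and $U:\R^2\to X$ with $PU=\mathrm{Id}$. In cases (i) and (iii) we use the first two coordinates. We need vectors $e_{pk}\in B_X\cap\ker P$, $1\le k\le N_p$, and continuous linear functionals $e^*_{pk}$ on their closed span $Z$, such that
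\begin{equation}\label{biorth}
e^*_{pk}(e_{pk})=1,\qquad |e^*_{pk}(e_{p'k})|\le1,\qquad e^*_{pk}(e_{p'k'})=0\quad(k'\ne k),
\end{equation}
and
\begin{equation}\label{nu}
\sum_{k=1}^{N_p}|e^*_{pk}(z)|\le\nu_p\|z\|\quad(z\in Z).
\end{equation}
In cases (i) and (iii), take the $(k+2)$-th coordinate vector and coordinate functional. Then $\nu_p=\sqrt{N_p}$ and $\nu_p=1$, respectively.

In case (ii) we use Dvoretzky's theorem and Mazur's construction of basic sequences (see \cite{AK}). They give subspaces $E_p\subseteq\ker P$ and isomorphisms $T_p:\ell_2^p\to E_p$ with $\|T_p\|\le1$ and $\|T_p^{-1}\|\le2$, such that $\|x\|\le(1+2^{-p})\|x+z\|$ for $x\in E_1+\dots+E_{p-1}$ and $z\in E_p$. The natural projections of the closed span of these subspaces onto each $E_p$ have norm at most $2\prod_j(1+2^{-j})<5$. Let $e_{pk}$ be the images under $T_p$ of the coordinate vectors, and let $e^*_{pk}$ be the biorthogonal functionals. Then (\ref{biorth}) and (\ref{nu}) hold with $\nu_p=10\sqrt p$.

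\emph{Step 2: the multifunction.} Put
\[
\ell_{pk}=8^{-p}4^{-k},\qquad b_{pk}=2^{-p}-\ell_{pk}/3,\qquad J_{pk}=[b_{pk}-\ell_{pk},\,b_{pk}].
\]
For fixed $p$, these intervals are consecutive and lie in $(2^{-p-1},2^{-p})$. So all the $J_{pk}$ have disjoint interiors. Let $a_{pk}(t)$ be the length of $J_{pk}\cap(-\infty,t]$, and define the nonempty intervals
\[
I_{pk}(t,w)=\big\{\sigma\in[-\ell_{pk},\ell_{pk}]:\ |\sigma-a_{pk}(t)\cos(w/\ell_{pk})|\le(t-b_{pk})_+\big\}.
\]
Let $|w'-w|\le t'-t$, and follow the segment from $(t,w)$ to $(t',w')$, parametrized by time. Before $J_{pk}$, the interval $I_{pk}$ equals $\{0\}$. During $J_{pk}$, it is a single point moving with speed at most $2$. After $J_{pk}$ it increases, since the center $\ell_{pk}\cos(w/\ell_{pk})$ moves with speed at most $1$ while the radius grows with speed $1$. Thus every point of $I_{pk}(t,w)$ is within twice the length of $J_{pk}\cap[t,t']$ from $I_{pk}(t',w')$.

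Consequently,
\[
G(y)=\Big\{\sum_{p,k}\sigma_{pk}e_{pk}:\ \sigma_{pk}\in I_{pk}(y)\Big\}
\]
satisfies (\ref{model}) with $W=\R$ and $L=2$. Since $\sum\ell_{pk}<\infty$ and each $I_{pk}$ has a closed graph, $G$ has compact convex values and a closed graph. Define $F$ by $F^{-1}(y)=Uy+G(y)$. It is the restriction of $P$ to the closed set $\{x:\ x-UPx\in G(Px)\}$, and $F(0)=\{0\}$. If $F(x)=\{y\}$ and $y'-y\in\cone B(\bar y,1/2)$, then $|w'-w|\le t'-t$, and so
\[
d(x,F^{-1}(y'))\le(\|U\|+2)\|y'-y\|=(\|U\|+2)\,d(y',F(x)).
\]
This is the asserted regularity.

\emph{Step 3: the lower bound.} For large $p$, the segment $\{2^{-p}\}\times[0,\pi8^{-p}]$ lies in the domain of $s$. On it put $g(w)=s(2^{-p},w)-U(2^{-p},w)\in G(2^{-p},w)$. At time $2^{-p}$, the intervals $I_{p'k}$ with $p'<p$ equal $\{0\}$. By (\ref{biorth}),
\[
|e^*_{pk}(g(w))-\ell_{pk}\cos(w/\ell_{pk})|\le\frac{\ell_{pk}}3+\sum_{p'>p}\ell_{p'k}=\Big(\frac13+\frac17\Big)\ell_{pk}\le\frac{\ell_{pk}}2.
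\]
Write $N=N_p$ and $h_p=\pi\ell_{pN}$, and consider the grid $w_j=jh_p$, $0\le j\le4^N$. It contains the points $i\pi\ell_{pk}$, $0\le i\le4^k$, at which the cosine alternates between $1$ and $-1$. So the variation of $e^*_{pk}\circ g$ along the grid is at least $4^k\ell_{pk}=4^Nh_p/\pi$. Summing over $k$ and using (\ref{nu}), we find $j$ with
\[
\|g(w_{j+1})-g(w_j)\|\ge\frac{N_p}{\pi\nu_p}\,h_p.
\]
In case (i), the range of $U$ is orthogonal to $Z$. The same bound then holds for $s$, and $N_p/\nu_p=\sqrt n$ for $p\ge n$. In the other cases $h_p=\pi\,32^{-p}$, and for all large $p$
\[
\omega_s(h_p)\ge\Big(\frac{p}{\pi\nu_p}-\|U\|\Big)h_p.
\]
Since $\omega_s$ is nondecreasing, (ii) and (iii) follow.
\end{proof}

The obstruction appears on line segments transversal to $\bar y$. On a segment, a Hausdorff--Lipschitz multifunction with nonempty closed convex values in a Hilbert space always has a Lipschitz selection with the same constant \cite{Moreau}. So this mechanism is specific to directional regularity. Theorems \ref{main} and \ref{lower} together give the following characterization.

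\begin{corollary}
A Banach space $X$ is finite-dimensional if and only if every closed multifunction $F:X\rightrightarrows\R^2$ with convex fibers, which is metrically regular in a unit direction $\bar y$ at $(x_0,y_0)$, has a Lipschitz right inverse on $y_0+\Sigma(\delta',T')$ for some $\delta',T'>0$.
\end{corollary}

\section{Robustness of Lipschitz inverses}

For closed multifunctions on a complete space, directional metric regularity survives small Lipschitz perturbations \cite{AAI,Ioffe10,HT}. Convexity of the fibers does not. The conclusion of Theorem \ref{main} persists all the same, by the contraction argument customary for inverse function theorems \cite{Dontchev,DR}.

\begin{theorem}\label{robust}
Let $X$ be a Banach space, and let $F$ and $\Lambda$ be as in Theorem \ref{main}. Let $g:X\to Y$ be Lipschitz near $x_0$ with a constant $\mu\le\delta/(36\Lambda)$. Then, for some $T'>0$, the multifunction $F+g$ has a $2\Lambda$-Lipschitz right inverse on $y_0+g(x_0)+\Sigma(\delta/18,T')$ passing through $(x_0,y_0+g(x_0))$.
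\end{theorem}

\begin{proof}
We may assume that $x_0=0$, $y_0=0$ and $g(0)=0$. Let $s$ be a $\Lambda$-Lipschitz right inverse of $F$ on $\Sigma(\delta/9,T)$ with $s(0)=0$. Choose $T'\le T/4$ so that $g$ is $\mu$-Lipschitz on $\bar B(0,4\Lambda T')$.

Let $y=\lambda(\bar y+u)\in\Sigma(\delta/18,T')$, with $\lambda\ge0$ and $\|u\|<\delta/18$. Then $\lambda\le2T'$. If $\|x\|\le2\Lambda\lambda$, then $\|g(x)\|\le\lambda\delta/18$. Hence $y-g(x)$ belongs to $\lambda B(\bar y,\delta/9)$ and has norm at most $2\lambda\le T$. It follows that $x\mapsto s(y-g(x))$ maps $\bar B(0,2\Lambda\lambda)$ into itself, and it is a contraction with constant $\Lambda\mu\le1/2$. Its fixed point $\tilde s(y)$ satisfies $y\in(F+g)(\tilde s(y))$, and $\tilde s(0)=0$. For two such fixed points,
\[
\|\tilde s(y)-\tilde s(y')\|\le\Lambda\|y-y'\|+\tfrac12\|\tilde s(y)-\tilde s(y')\|,
\]
which gives the Lipschitz constant.
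\end{proof}

For generalized equations, it is therefore enough to check the hypotheses on the linearization.

\begin{corollary}
Let $X$ be a Banach space and $Y$ a normed space. Let $f:X\to Y$ be strictly differentiable at $x_0$, let $\Phi:X\rightrightarrows Y$, and let $y_0\in f(x_0)+\Phi(x_0)$. Suppose that
\[
F(x)=f(x_0)+f'(x_0)(x-x_0)+\Phi(x)
\]
is metrically regular in the direction $\bar y$ at $(x_0,y_0)$ and satisfies (C$_n$). Then, for some $\delta',T'>0$, the multifunction $f+\Phi$ has a Lipschitz right inverse on $y_0+\Sigma(\delta',T')$ passing through $(x_0,y_0)$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{robust} to $g(x)=f(x)-f(x_0)-f'(x_0)(x-x_0)$, whose Lipschitz constant on $B(x_0,r)$ tends to $0$ with $r$.
\end{proof}

\end{document}
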